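\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{An elementary proof of the validity of Wald-type tests in pseudo-observation-based regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on jackknife pseudo-observations is a common way of analyzing censored outcomes. Mack, Overgaard and Dobler showed that a plug-in covariance estimator yields asymptotically exact and consistent Wald-type tests in this model. Their proof rests on a uniform law of large numbers for Banach-space-valued U- and V-statistics and on an earlier central limit theorem for the estimating function. We give a short, self-contained proof that needs neither. The dependence between the pseudo-observations is confined to one array of almost pairwise orthogonal random vectors. The second moment of its total gives asymptotic normality, and those of its column sums give consistency of the covariance estimator. The same lemmas also cover the Huber-White estimator and the naive bootstrap.
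\end{abstract}

\section{Introduction}
In the pseudo-observation method of \citet{andersen2003}, a response that may be censored is replaced by a jackknife pseudo-value, and a regression model is fitted by an estimating equation. Typical estimands are survival probabilities and restricted mean lifetimes. Every pseudo-value is computed from the whole sample, so the summands of the estimating equation are dependent.

\citet{graw2009} analyzed this dependence by a von Mises expansion, and \citet{jacobsen2016} found that it contributes to the limiting variance. \citet{overgaard2017} proved asymptotic normality for general smooth functionals and proposed a plug-in covariance estimator. For methods based on Kaplan-Meier weights, \citet{overgaard2024} determined the limit of the usual sandwich estimator. In the general setting, \citet{mack2025} proved that the plug-in estimator is consistent. This gave their main convergence result, Theorem~6 of their paper: the Wald-type statistic for a general linear hypothesis has a chi-squared limit under the hypothesis and diverges under the alternative. We know of no other proof in this generality.

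Their argument multiplies out the covariance estimator into ten terms and groups these into V-statistics of orders up to three. The limits are found with a uniform law of large numbers, derived for this purpose from the Banach space theory of \citet{borovskikh1996}. The expansion of the pseudo-observations and the central limit theorem for the estimating function are taken from \citet{overgaard2017}. Further inputs are a theorem on estimating equations from \citet{jacod2018} and two theorems on generalized inverses.

In this article we prove the theorem directly from the model assumptions. The only limit theorems needed are the law of large numbers and the central limit theorem for i.i.d.\ Euclidean vectors. The main point is that the two halves of the problem involve the same errors $e_1,\dots,e_n$, defined in \eqref{eq:e} below. Asymptotic normality requires their mean to be small, and covariance estimation requires their mean square to be small. Both facts follow from one orthogonality relation, and the covariance estimator is never multiplied out.

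The individual devices are classical. The orthogonality is that of the projection of \citet{hoeffding1948}. Proving consistency of a variance estimator through mean-square convergence of estimated influence values is standard for two-step estimators \citep[Section~8]{newey1994}, and our Lemma~\ref{lem:sub} adapts the argument of Lemma~4.3 in that work. The comparison with the infinitesimal jackknife goes back to \citet{jaeckel1972} and, for pseudo-observation regression, to \citet{parner2023}. Roots are obtained by the usual contraction argument; see \citet{jacod2018}. Our contribution is to show that these devices suffice, and we prove each in the form in which it is used.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:tests} states the main theorem, including a nondegeneracy condition that the original proof uses tacitly. Section~\ref{sec:boot} adds the bootstrap results, and Section~\ref{sec:disc} is a brief discussion. Statements 1--8 are numbered as their counterparts in \citet{mack2025}. Appendix~\ref{app:lemmas} contains four lemmas, and Appendix~\ref{app:proofs} derives all results from them.

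\section{Model, notation, and earlier results}\label{sec:model}
Let $(V_k,X_k,Z_k)$, $k\ge1$, be i.i.d.\ copies of $(V,X,Z)$, with values in $\mathbb R\times\mathcal X\times\mathcal Z$. The data are $(X_k,Z_k)$, $k\le n$. The model is $E(V|Z)=\mu(\beta_0,Z)$, with $\beta_0$ in an open set $\Theta\subset\mathbb R^q$. Given $C\in\mathbb R^{p\times q}$ and $b\in\mathbb R^p$, we wish to test
\[
H_0:C\beta_0=b\quad\text{against}\quad H_1:C\beta_0\ne b .
\]
Let $x\mapsto\delta_x$ map $\mathcal X$ into a normed space $D$, and let $\phi$ be a real functional on a subset of $D$. With $F_n=\frac1n\sum_{j}\delta_{X_j}$ and $F_n^{(k)}=\frac1{n-1}\sum_{j\ne k}\delta_{X_j}$, the pseudo-observations are
\[
\hat\theta_{n,k}=n\phi(F_n)-(n-1)\phi(F_n^{(k)}).
\]
For a given $\mathbb R^q$-valued function $A$, the estimating function is
\[
U_n(\beta)=\frac1n\sum_{k=1}^n u(\beta,Z_k,\hat\theta_{n,k}),\qquad u(\beta,z,y)=A(\beta,z)\,(y-\mu(\beta,z)).
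\]
A \emph{consistent root} of $U_n$ is a sequence $\hat\beta_n\pto\beta_0$ with $P(U_n(\hat\beta_n)=0)\to1$. The following two assumptions are those of \citet{mack2025} and are in force throughout.

\begin{assumption}\label{ass:phi}
For some $F\in D$ and $c<\infty$,
\begin{enumerate}
\item[(a)] $\Delta_n:=\|F_n-F\|_D=o_p(n^{-1/4})$ and $\sup_x\|\delta_x\|_D\le c$;
\item[(b)] near $F$, the functional $\phi$ has a Lipschitz continuous second Fr\'echet derivative.
\end{enumerate}
\end{assumption}

Put $\dot\phi(x)=\phi'_F(\delta_x-F)$ and $\ddot\phi(x,x')=\phi''_F(\delta_x-F,\delta_{x'}-F)$. Both functions are bounded, and $\ddot\phi$ is symmetric. Replacing $F$ by $F_n$ in these formulas defines $\dot\phi_n$ and $\ddot\phi_n$.

\begin{assumption}\label{ass:center}
$E(\dot\phi(X)|Z)=E(V|Z)-\phi(F)$.
\end{assumption}

Equivalently, the bounded i.i.d.\ variables $Y_k=\phi(F)+\dot\phi(X_k)$ satisfy $E(Y_k|Z_k)=\mu(\beta_0,Z_k)$. In particular, $\mu(\beta_0,Z)$ is almost surely bounded. The plug-in version of $Y_k$ is the infinitesimal jackknife pseudo-observation $\tilde\theta_{n,k}=\phi(F_n)+\dot\phi_n(X_k)$.

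Write $\partial$ for the derivative in $\beta$ and $A_k=A(\beta_0,Z_k)$. Whenever the moments and the inverse exist, let
\begin{gather*}
h(x)=E\big(A_1\ddot\phi(X_1,x)\big),\qquad \xi_k=u(\beta_0,Z_k,Y_k),\qquad \psi_k=\xi_k+h(X_k),\\
\Sigma=\operatorname{Cov}(\psi_1),\qquad \tilde\Sigma=\operatorname{Cov}(\xi_1),\qquad M=-E\big(A_1\,\partial\mu(\beta_0,Z_1)\big),\\
\Gamma=M^{-1}\Sigma(M^{-1})^T,\qquad \tilde\Gamma=M^{-1}\tilde\Sigma(M^{-1})^T .
\end{gather*}
\citet{overgaard2017} showed that $\sqrt n(\hat\beta_n-\beta_0)\dto N_q(0,\Gamma)$. We do not assume this result; it is proved as Theorem~\ref{thm:clt}.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $a^{\otimes2}=aa^T$. A function $f(\beta,z)$ is \emph{$L^s$-dominated} if $|f(\beta,z)|\le L(z)$ for all $\beta$ in a fixed neighborhood of $\beta_0$, where $E(L(Z)^s)<\infty$. As in the cited work, the statistics and the functions above are taken to be measurable. A quantity that is well defined with probability tending to one may be given any value on the remaining event. Limits refer to $n\to\infty$ unless stated otherwise.

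\section{Covariance estimation and the Wald-type test}\label{sec:tests}
Given an estimator $\hat\beta_n$, let $\hat A_k=A(\hat\beta_n,Z_k)$ and $\hat M_n=-\frac1n\sum_k\hat A_k\,\partial\mu(\hat\beta_n,Z_k)$.

\begin{lemma}\label{lem:M}
If $A\,\partial\mu$ is continuous in $\beta$ and $L^1$-dominated, and $\hat\beta_n\pto\beta_0$, then $\hat M_n\pto M$.
\end{lemma}

The Huber-White estimator is $\hat\Sigma_n^{HW}=\frac1n\sum_k u(\hat\beta_n,Z_k,\hat\theta_{n,k})^{\otimes2}$. Its limit misses the contribution of $h$.

\begin{theorem}\label{thm:HW}
Suppose that
\begin{enumerate}
\item $A(\cdot,z)$ and $\mu(\cdot,z)$ are continuous for every $z$,
\item $A$ and $A\mu$ are $L^2$-dominated,
\item $\hat\beta_n\pto\beta_0$.
\end{enumerate}
Then $\hat\Sigma^{HW}_n\pto\tilde\Sigma$.
\end{theorem}

The plug-in estimator of \citet{overgaard2017} is $\hat\Sigma_n^{PV}=\frac1n\sum_k\hat\psi_k^{\otimes2}$, where
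\[
\hat\psi_k=u(\hat\beta_n,Z_k,\tilde\theta_{n,k})+\hat h_n(X_k),\qquad \hat h_n(x)=\frac1n\sum_{j=1}^n\hat A_j\ddot\phi_n(X_j,x).
\]

\begin{theorem}\label{thm:PV}
Under the conditions of Theorem~\ref{thm:HW}, $\hat\Sigma_n^{PV}\pto\Sigma$.
\end{theorem}

With $\hat\Gamma_n=\hat M_n^{-1}\hat\Sigma_n^{PV}(\hat M_n^{-1})^T$ and $^+$ denoting the Moore-Penrose inverse, the Wald-type statistic is
\[
T_n=n(C\hat\beta_n-b)^T(C\hat\Gamma_nC^T)^+(C\hat\beta_n-b).
\]
The main theorem reads as follows.

\begin{theorem}[\citealp{mack2025}]\label{thm:main}
Suppose that
\begin{enumerate}
\item $A(\cdot,z)$ and $\mu(\cdot,z)$ are continuously differentiable for every $z$,
\item $A$ and $A\mu$ are $L^2$-dominated,
\item $\partial A$, $\mu\,\partial A$ and $A\,\partial\mu$ are $L^1$-dominated,
\item $M$ is invertible.
\end{enumerate}
Then $U_n$ has a consistent root. Suppose further that $b$ lies in the column space of $C$ and that
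\begin{equation}\label{eq:rank}
\rank(C\Gamma C^T)=\rank(C),
\end{equation}
as is the case for every $C$ if $\Sigma$ is positive definite. Then, for every consistent root $\hat\beta_n$,
\begin{enumerate}
\item[(a)] $T_n\dto\chi^2_{\rank(C)}$ if $H_0$ holds;
\item[(b)] $T_n\pto\infty$ if $H_1$ holds.
\end{enumerate}
\end{theorem}

For $C\neq0$, rejecting when $T_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{\rank(C)}$ is thus a consistent test of asymptotic level $\alpha$.

\begin{remark}
The statement in \citet{mack2025} lists no nondegeneracy condition, but their proof uses that $\Gamma$ is positive definite, which is stronger than \eqref{eq:rank}. Without some such condition the assertion is false. Take $D=\mathbb R$, $\mathcal X=\{0\}$, $V=X=0$, $\delta_x=x$, $\phi$ the identity, $\mu(\beta,z)=\beta$ and $A=C=1$. All other hypotheses hold, but $\hat\Sigma_n^{PV}=0$. Hence $T_n=0$ for every $b$, and both (a) and (b) fail.
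\end{remark}

\section{The naive bootstrap}\label{sec:boot}
This section is not needed for Theorem~\ref{thm:main}; it shows that the method also gives the bootstrap theorems of \citet{mack2025}. Let $(W_1,\dots,W_n)$ be $Mult(n,\frac1n,\dots,\frac1n)$-distributed and independent of the data. Resampling the pairs $(\hat\theta_{n,k},Z_k)$ leads to
\[
U_n^B(\beta)=\frac1n\sum_{k=1}^nW_k\,u(\beta,Z_k,\hat\theta_{n,k}).
\]
The symbols $\pto$, $o_p$ and $O_p$ refer to the joint law of data and weights, and $E^*$ is expectation given the data. We say that $S_n\dto S$ \emph{given the data in probability} if $E^*f(S_n)\pto Ef(S)$ for all bounded Lipschitz $f$. If $S$ has a continuous distribution function, this amounts to uniform convergence in probability of the conditional distribution functions.

\begin{theorem}\label{thm:boot}
Suppose that conditions 1, 3 and 4 of Theorem~\ref{thm:main} hold and that $E|A_1|^2<\infty$. Then $U_n$ and $U_n^B$ have consistent roots $\hat\beta_n$ and $\hat\beta_n^B$. Any such roots satisfy $\sqrt n(\hat\beta_n^B-\hat\beta_n)\dto N_q(0,\tilde\Gamma)$ given the data in probability.
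\end{theorem}

The limit has the Huber-White covariance, which dictates the studentization. Define $\hat M_n^B$ and $\hat\Sigma_n^{B}$ like $\hat M_n$ and $\hat\Sigma_n^{HW}$, with $\hat\beta_n^B$ in place of $\hat\beta_n$ and with weight $W_k$ on the $k$th summand. Put $\hat\Gamma_n^B=(\hat M_n^B)^{-1}\hat\Sigma_n^{B}((\hat M_n^B)^{-1})^T$ and
\[
T_n^B=n(\hat\beta_n^B-\hat\beta_n)^TC^T(C\hat\Gamma^B_nC^T)^+C(\hat\beta_n^B-\hat\beta_n).
\]

\begin{theorem}\label{thm:boottest}
Under the conditions of Theorem~\ref{thm:boot}, if $\rank(C\tilde\Gamma C^T)=\rank(C)$, then $T_n^B\dto\chi^2_{\rank(C)}$ given the data in probability, whether or not $H_0$ holds.
\end{theorem}

Here too nondegeneracy is tacit in the original, and the example above shows that it cannot be omitted.

\section{Discussion}\label{sec:disc}
Two features of the problem make a uniform law for U- and V-statistics unnecessary. First, $\ddot\phi$ is bounded, so $\hat\beta_n$ and $F_n$ can be removed from $\hat h_n(x)$ uniformly in $x$, at a cost controlled by single sums. The only double sum that remains contains no estimated parameter. Second, an average of outer products is continuous in the empirical mean-square norm, so cross terms need not be identified.

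The proof also shows where the assumptions enter. The rate $o_p(n^{-1/4})$ is needed only in \eqref{eq:score}; for Theorems~\ref{thm:HW} and~\ref{thm:PV} it is enough that $\Delta_n\pto0$. Neither completeness nor separability of $D$ is used. Finally, condition~2 of Theorem~\ref{thm:main} can be weakened to $E|A_1|^2<\infty$, as the remark at the end of Appendix~\ref{app:proofs} shows.

\appendix
\numberwithin{theorem}{section}

\section*{Appendix}
Throughout, $K$ denotes a finite nonrandom constant that may change from line to line and does not depend on $n$, on the indices or on points of $\mathcal X$. A statement about $y_k$ is meant both for $y_k=\hat\theta_{n,k}$ and for $y_k=\tilde\theta_{n,k}$. For vectors $a_1,\dots,a_n$ we write $\|a_k\|_n=(\frac1n\sum_k|a_k|^2)^{1/2}$.

\section{Auxiliary results}\label{app:lemmas}
The first lemma contains all the calculus in $D$ that is needed.

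\begin{lemma}\label{lem:taylor}
With probability tending to one, simultaneously for all $k\le n$ and $x,x'\in\mathcal X$,
\begin{align}
\Big|y_k-Y_k-\frac1n\sum_{j=1}^n\ddot\phi(X_k,X_j)\Big|&\le K(\Delta_n^2+n^{-1}),\label{eq:expand}\\
|\ddot\phi_n(x,x')-\ddot\phi(x,x')|&\le K\Delta_n.\label{eq:kernel}
\end{align}
Moreover, $\max_k|y_k-Y_k|\pto0$.
\end{lemma}

\begin{proof}
Fix an open ball around $F$ on which $\phi''$ is Lipschitz, hence bounded. The vectors $v_k=F_n^{(k)}-F_n=(F_n-\delta_{X_k})/(n-1)$ have norm at most $2c/(n-1)$. So, with probability tending to one, the ball contains $F_n$ and all $F_n^{(k)}$. On this event Taylor's formula gives
\[
|\tilde\theta_{n,k}-\hat\theta_{n,k}|=(n-1)\,|\phi(F_n+v_k)-\phi(F_n)-\phi'_{F_n}(v_k)|\le K/n,
\]
so it suffices to treat $y_k=\tilde\theta_{n,k}$.

Let $g_x(G)=\phi(G)+\phi'_G(\delta_x-G)$, so that $\tilde\theta_{n,k}=g_{X_k}(F_n)$ and $Y_k=g_{X_k}(F)$. In the derivative of $g_x$ the terms involving $\phi'$ cancel, leaving $g_x'(G)v=\phi''_G(\delta_x-G,v)$. Thus $g_x'$ is bounded and Lipschitz on the ball, uniformly in $x$. This gives \eqref{eq:kernel}, because $\ddot\phi_n(x,x')=g_x'(F_n)(\delta_{x'}-F_n)$. It also gives
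\[
|g_x(F_n)-g_x(F)-g_x'(F)(F_n-F)|\le K\Delta_n^2 .
\]
By linearity, $g_x'(F)(F_n-F)=\frac1n\sum_j\ddot\phi(x,X_j)$, which proves \eqref{eq:expand}. This linear term is bounded by $K\Delta_n$, which proves the last claim.
\end{proof}

The second lemma handles the dependence. Define
\begin{equation}\label{eq:e}
h_n(x)=\frac1n\sum_{j=1}^nA_j\ddot\phi(X_j,x),\qquad e_k=h_n(X_k)-h(X_k).
\end{equation}

\begin{lemma}\label{lem:orth}
If $E|A_1|^2<\infty$, then $h$ is bounded, $Eh(X)=0$, and
\[
E\Big|\frac1n\sum_{k=1}^ne_k\Big|^2\le\frac K{n^2},\qquad E\|e_k\|_n^2\le\frac Kn .
\]
\end{lemma}

\begin{proof}
The function $h$ is bounded because $\ddot\phi$ is. For fixed $x$ we have $\frac1n\sum_j\ddot\phi(x,X_j)=\phi''_F(\delta_x-F,F_n-F)\pto0$. The law of large numbers therefore forces $E\ddot\phi(x,X)=0$, and Fubini's theorem gives $Eh(X)=0$.

Put $w_{jk}=A_j\ddot\phi(X_j,X_k)-h(X_k)$. Then $ne_k=\sum_jw_{jk}$, and $E|w_{jk}|^2\le K$ for all $j,k$. Let $j\ne k$. Integrating $w_{jk}$ over the $j$th observation gives zero by the definition of $h$. Integrating it over the $k$th gives zero by the first paragraph. Hence
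\[
E(w_{jk}^Tw_{lm})=0\qquad\text{if } j\ne k\text{ and }\{l,m\}\ne\{j,k\},
\]
since one of the observations $j,k$ is then absent from $w_{lm}$ and can be integrated out first. Expanding $E|\sum_{j,k}w_{jk}|^2$ thus leaves at most $2n^2$ terms with $j\ne k$ and $n^2$ terms with $j=k$, $l=m$. For fixed $k$, expanding $E|\sum_jw_{jk}|^2$ leaves only the $n$ squares. Each remaining term is at most $K$, and both bounds follow.
\end{proof}

Together with Assumption~\ref{ass:center}, this shows that $\xi_k$ and $\psi_k$ are centered and square integrable if $E|A_1|^2<\infty$. The third lemma replaces $(\beta,y_k)$ by $(\beta_0,Y_k)$ in single sums.

\begin{lemma}\label{lem:sub}
Let $s\in\{1,2\}$ and $f(\beta,z,y)=f_0(\beta,z)+yf_1(\beta,z)$, where the vector- or matrix-valued functions $f_0,f_1$ are continuous in $\beta$ and $L^s$-dominated. For any random $\rho_n\ge0$ with $\rho_n\pto0$,
\[
\frac1n\sum_{k=1}^n\ \sup_{|\beta-\beta_0|\le\rho_n}|f(\beta,Z_k,y_k)-f(\beta_0,Z_k,Y_k)|^s\pto0 .
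\]
\end{lemma}

\begin{proof}
For small $t>0$, let $\omega_k(t)$ be the supremum of $|f(\beta,Z_k,y)-f(\beta_0,Z_k,Y_k)|^s$ over $|\beta-\beta_0|\le t$ and $|y-Y_k|\le t$. Since $Y_1$ is bounded, dominated convergence gives $E\omega_1(t)\to0$ as $t\to0$. By Markov's inequality, the average in the lemma exceeds $\varepsilon>0$ with probability at most
\[
P(\rho_n>t)+P\big(\max_k|y_k-Y_k|>t\big)+E\omega_1(t)/\varepsilon .
\]
Let $n\to\infty$, using Lemma~\ref{lem:taylor}, and then $t\to0$.
\end{proof}

\begin{lemma}\label{lem:root}
Let $\Psi_n:\Theta\to\mathbb R^q$ be random continuously differentiable maps with $\Psi_n(\beta_0)=O_p(n^{-1/2})$. Suppose that $M$ is invertible and that
\begin{equation}\label{eq:jac}
\sup_{|\beta-\beta_0|\le\rho_n}|\partial\Psi_n(\beta)-M|\pto0\qquad\text{whenever }0\le\rho_n\pto0 .
\end{equation}
Then $\Psi_n$ has a consistent root, and every consistent root $\beta_n$ satisfies
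\[
\sqrt n(\beta_n-\beta_0)=-M^{-1}\sqrt n\,\Psi_n(\beta_0)+o_p(1).
\]
\end{lemma}

\begin{proof}
Consider $\beta\mapsto\beta-M^{-1}\Psi_n(\beta)$ on the ball $|\beta-\beta_0|\le n^{-1/4}$. With probability tending to one, its derivative has norm at most $\frac12$ there, and it moves $\beta_0$ by at most $\frac12n^{-1/4}$. It is then a contraction of the ball into itself, and its iterates starting from $\beta_0$ converge to a root. For any consistent root $\beta_n$, with probability tending to one,
\[
-\Psi_n(\beta_0)=\Big(\int_0^1\partial\Psi_n\big(\beta_0+t(\beta_n-\beta_0)\big)\,dt\Big)(\beta_n-\beta_0).
\]
The integral is $M+o_p(1)$ by \eqref{eq:jac}, and inverting it gives the expansion.
\end{proof}

\section{Proofs}\label{app:proofs}
\subsection{The main theorem}
We begin with the central limit theorem of \citet{overgaard2017}.

\begin{theorem}\label{thm:clt}
Suppose that conditions 1, 3 and 4 of Theorem~\ref{thm:main} hold and that $E|A_1|^2<\infty$. Then $U_n$ satisfies the hypotheses of Lemma~\ref{lem:root}, and $\sqrt n(\hat\beta_n-\beta_0)\dto N_q(0,\Gamma)$ for every consistent root.
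\end{theorem}

\begin{proof}
We have $u(\beta_0,Z_k,\hat\theta_{n,k})=\xi_k+A_k(\hat\theta_{n,k}-Y_k)$. Insert \eqref{eq:expand}, whose right side is $o_p(n^{-1/2})$, and use $\frac1n\sum_k|A_k|=O_p(1)$. Exchanging the two summations gives
\begin{equation}\label{eq:score}
\sqrt n\,U_n(\beta_0)=\frac1{\sqrt n}\sum_{k=1}^n\big(\xi_k+h_n(X_k)\big)+o_p(1)=\frac1{\sqrt n}\sum_{k=1}^n(\psi_k+e_k)+o_p(1).
\end{equation}
By the first bound of Lemma~\ref{lem:orth} and the central limit theorem, $\sqrt n\,U_n(\beta_0)\dto N_q(0,\Sigma)$.

Next, $\partial u=(y-\mu)\,\partial A-A\,\partial\mu$, so $E\,\partial u(\beta_0,Z_1,Y_1)=M$ by Assumption~\ref{ass:center}. Lemma~\ref{lem:sub} with $f=\partial u$ and $s=1$, together with the law of large numbers, gives \eqref{eq:jac} for $U_n$. Lemma~\ref{lem:root} now yields the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
Use Lemma~\ref{lem:sub} with $f=A\,\partial\mu$, $s=1$ and $\rho_n=|\hat\beta_n-\beta_0|$, and then the law of large numbers.
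\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:HW} and~\ref{thm:PV}]
For any vectors $a_k$ and $\hat a_k$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:gram}
\Big|\frac1n\sum_{k=1}^n\hat a_k^{\otimes2}-\frac1n\sum_{k=1}^na_k^{\otimes2}\Big|\le\|\hat a_k-a_k\|_n\big(\|\hat a_k-a_k\|_n+2\|a_k\|_n\big).
\end{equation}
So if the $a_k$ are i.i.d., centered and square integrable, then $\|\hat a_k-a_k\|_n\pto0$ implies $\frac1n\sum_k\hat a_k^{\otimes2}\pto\operatorname{Cov}(a_1)$. Lemma~\ref{lem:sub} with $s=2$, applied to $f=u$ and to $f=A$, shows that
\begin{equation}\label{eq:L2}
\|u(\hat\beta_n,Z_k,y_k)-\xi_k\|_n\pto0,\qquad\|\hat A_k-A_k\|_n\pto0 .
\end{equation}
With $y_k=\hat\theta_{n,k}$ this proves Theorem~\ref{thm:HW}.

By \eqref{eq:kernel} and the boundedness of $\ddot\phi$, with probability tending to one,
\[
\sup_x|\hat h_n(x)-h_n(x)|\le K\|\hat A_k-A_k\|_n+K\Delta_n\|A_k\|_n=o_p(1).
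\]
Combining this with \eqref{eq:L2} and the second bound of Lemma~\ref{lem:orth}, we get
\[
\|\hat\psi_k-\psi_k\|_n\le\|u(\hat\beta_n,Z_k,\tilde\theta_{n,k})-\xi_k\|_n+\|\hat h_n(X_k)-h_n(X_k)\|_n+\|e_k\|_n\pto0 .
\]
This proves Theorem~\ref{thm:PV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:clt}, consistent roots exist and satisfy $\sqrt n(\hat\beta_n-\beta_0)\dto N_q(0,\Gamma)$. By Lemma~\ref{lem:M} and Theorem~\ref{thm:PV}, $\hat\Gamma_n\pto\Gamma$.

Let $r=\rank(C)$. If $r=0$, then $b=0$, $H_0$ holds and $T_n=0$. Otherwise, let the columns of $Q\in\mathbb R^{p\times r}$ be an orthonormal basis of the column space of $C$, and write $C=QC_0$ and $b=Qb_0$. Since $Q^TQ=I$, we have $(QSQ^T)^+=QS^+Q^T$ for every $r\times r$ matrix $S$. Therefore
\begin{equation}\label{eq:reduce}
T_n=n(C_0\hat\beta_n-b_0)^T(C_0\hat\Gamma_nC_0^T)^+(C_0\hat\beta_n-b_0).
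\end{equation}
By \eqref{eq:rank}, the $r\times r$ matrix $\Lambda=C_0\Gamma C_0^T$ is positive definite, so $(C_0\hat\Gamma_nC_0^T)^+\pto\Lambda^{-1}$. Under $H_0$ we have $\sqrt n(C_0\hat\beta_n-b_0)\dto N_r(0,\Lambda)$, and Slutsky's lemma gives (a). Under $H_1$ the vector $d=C_0\beta_0-b_0$ is nonzero and $T_n/n\pto d^T\Lambda^{-1}d>0$, which gives (b).
\end{proof}

\subsection{The bootstrap}
We use the bootstrap central limit theorem for sample means \citep[Theorem~23.4]{vaart1998}. It states that, for i.i.d.\ vectors $\xi_k$ with finite covariance matrix $\tilde\Sigma$, the conditional law of $S_n=n^{-1/2}\sum_k(W_k-1)\xi_k$ converges weakly to $N_q(0,\tilde\Sigma)$ almost surely. We also need three elementary facts.
\begin{enumerate}
\item[(i)] If the $a_k$ are functions of the data, then $\sum_kW_ka_k$ is a sum of $n$ conditionally independent draws from $a_1,\dots,a_n$. Hence $E^*|n^{-1/2}\sum_k(W_k-1)a_k|^2\le\|a_k\|_n^2$. In particular, $S_n=O_p(1)$.
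\item[(ii)] Lemma~\ref{lem:sub} and the weak law of large numbers remain true with weight $W_k$ on the $k$th summand. The proof of the lemma is unchanged, as $W_k\ge0$ and $E^*W_k=1$. The law follows from (i) for bounded summands, and in general by truncation, again as $E^*W_k=1$.
\item[(iii)] Adding a term $R_n=o_p(1)$ does not affect convergence given the data in probability. Indeed, for bounded Lipschitz $f$ it changes the conditional expectation of $f$ by at most a constant times $E^*\min(|R_n|,1)$, whose mean tends to zero.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
The vectors $a_k=A_k(\hat\theta_{n,k}-Y_k)$ satisfy $\|a_k\|_n\pto0$ by Lemma~\ref{lem:taylor}. So (i) gives
\[
\sqrt n\,\big(U_n^B(\beta_0)-U_n(\beta_0)\big)=S_n+o_p(1).
\]
By Theorem~\ref{thm:clt}, it follows that $U_n^B(\beta_0)=O_p(n^{-1/2})$. By (ii), the proof of \eqref{eq:jac} for $U_n$ applies to $U_n^B$. Applying Lemma~\ref{lem:root} to both functions and subtracting, we obtain
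\begin{equation}\label{eq:bootlin}
\sqrt n(\hat\beta_n^B-\hat\beta_n)=-M^{-1}S_n+o_p(1).
\end{equation}
The bootstrap central limit theorem and (iii) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boottest}]
By (ii), the proof of Lemma~\ref{lem:M} gives $\hat M_n^B\pto M$. With probability tending to one, $\max_k|\hat\theta_{n,k}|\le K$. Condition~3 of Theorem~\ref{thm:main} and the mean value inequality therefore provide i.i.d.\ integrable $L_k=L(Z_k)\ge0$ such that, with probability tending to one, for all $k\le n$,
\begin{equation}\label{eq:lip}
|u(\hat\beta_n^B,Z_k,\hat\theta_{n,k})-\xi_k|\le|\hat\beta_n^B-\beta_0|\,L_k+|A_k|\max_j|\hat\theta_{n,j}-Y_j| .
\end{equation}
By (ii) and Lemma~\ref{lem:taylor}, the $W$-weighted mean square of the last term is $o_p(1)$. That of the first term on the right is at most
\[
n|\hat\beta_n^B-\beta_0|^2\cdot\frac{\max_kL_k}{n}\cdot\frac1n\sum_{k=1}^nW_kL_k=O_p(1)\,o_p(1)\,O_p(1),
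\]
because $P(\max_kL_k>\varepsilon n)\le nP(L_1>\varepsilon n)\to0$. Inequality \eqref{eq:gram} holds equally for weighted averages, so $\hat\Sigma_n^B\pto\tilde\Sigma$ by (ii), and $\hat\Gamma_n^B\pto\tilde\Gamma$.

We may assume $C\ne0$, so that $\tilde\Lambda=C_0\tilde\Gamma C_0^T$ is positive definite. The reduction used for \eqref{eq:reduce}, together with \eqref{eq:bootlin}, gives $T_n^B=|\tilde\Lambda^{-1/2}C_0M^{-1}S_n|^2+o_p(1)$. The claim follows from the bootstrap central limit theorem, the continuous mapping theorem and (iii).
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{thm:main}, condition~2 is used only through $E|A_1|^2<\infty$ and \eqref{eq:L2}. Given $E|A_1|^2<\infty$ and conditions 1, 3 and 4, Theorem~\ref{thm:clt} yields $\hat\beta_n-\beta_0=O_p(n^{-1/2})$. The argument at \eqref{eq:lip}, with $\hat\beta_n$, $y_k$ and unit weights, and applied to $A$ as well as to $u$, then proves \eqref{eq:L2}. Hence condition~2 may be replaced by $E|A_1|^2<\infty$.
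\end{remark}

\end{document}
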